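# Extreme quantile estimation with an unknown tail dimension reduction subspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gardes (2018) obtained a rate of convergence for conditional extreme quantiles when the tail of $Y$ given $X\in\mathbb R^p$ depends on $X$ through a *known* $q$-dimensional projection. We treat an unknown projection. We assume that the low-dimensional margins of $X$ are bounded below on a cube and that the bias conditions hold uniformly there. No identifiability or linearity condition is needed, and the extreme value index may have any sign. An estimator using neither the projection, nor $q$, nor the bandwidth $H_n$ attains the rate $[\ln(pn)/(n|H_n|\alpha_n)]^{1/2}$ uniformly on a smaller cube, where $\alpha_n$ is the intermediate level. The dimension $p$ may grow if the projection involves a bounded number of coordinates. For a second estimator, evaluated at a random point, the logarithm only enters through an additive term. At a fixed point it cannot be removed, as we show on Hölder classes of Pareto tails. Asymptotic normality is proved under undersmoothing.

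**Keywords** – Extreme quantile, dimension reduction, structural adaptation, minimax rate.

**AMS Subject classifications** – 62G32, 62G08, 62G20.

## 1 Introduction

Consider a real response $Y$ and a covariate $X\in\mathbb R^p$. We wish to estimate the level $Q(\beta_n|x)$ that $Y$ exceeds with a very small probability $\beta_n$ when $X=x$. Two difficulties combine: (a) only a small fraction $\alpha_n$ of the data is informative about the tail, and (b) few observations lie near $x$ when $p$ is large.

Kernel estimators, such as those of Daouia *et al.* [6], address (a). To address (b), Gardes [9] introduced the Tail Dimension Reduction (TDR) model, in which the conditional tail asymptotically depends on $X$ only through $B_0^\top X$, for a $p\times q$ matrix $B_0$. His main result [9, Theorem 2] concerns a kernel statistic with a $q\times q$ bandwidth matrix $H_n$. Under bias conditions, its normalized error at almost every $x$ is of order
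$$\left[\ln(n|H_n|\alpha_n)/(n|H_n|\alpha_n)\right]^{1/2},\tag{1}$$
where $|H_n|$ is the determinant. This statistic requires $B_0$. The plug-in version proposed in [9] is only studied numerically.

Later work has mostly concentrated on estimating the directions. Aghbalou *et al.* [1] use inverse regression, with a linearity condition on $X$ and another notion of tail conditional independence. Other methods are due to Bousebata *et al.* [4] and Chen and Zeng [5]. Gardes and Podgorny [10] consistently estimate a subspace driving a positive tail index, and Yoshida [19] obtains rates in a single-index model for this index. The closest result on quantiles is that of Xu *et al.* [17]. It concerns one index and heavy tails, and starts from a root-$n$ estimator of the index. We know of no counterpart of (1) for a general unknown TDR subspace.

In this paper we select a smoothing window instead of estimating $B_0$, which need not be identifiable. Assuming a lower bound on the margins of $X$ and bias conditions that are uniform on a cube, we prove the following.

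- The rate (1), with $\ln(pn)$ as its logarithm, is attained uniformly on a smaller cube without knowing $B_0$, $q$ or $H_n$ (Theorem 1). The two logarithms have the same order when $p$ is fixed and $n|H_n|\alpha_n$ is at least a power of $n$.
- At a random point of the smaller cube, the rate $(n|H_n|\alpha_n)^{-1/2}$ is attainable if the biases are of that order and $|H_n|\ln(pn)$ is bounded (Theorem 2). This is faster than (1), although $B_0$ is unknown.
- With undersmoothing, the error has the Gaussian limit that a sample from the conditional distribution itself would give (Theorem 3).
- On Hölder classes of Pareto tails, the logarithm of Theorem 1 is necessary at a fixed point when $B_0$ is unknown, and unnecessary when it is known (Theorem 4).

Several ideas come from nonparametric regression and density estimation. Elongated windows are used by Hristache *et al.* [13]. Selection by tests goes back to Le Cam and Birgé (see [2]), and our test sets adapt those of Yatracos [18]. Goldenshluger and Lepski [11] adapt to an unknown index in white noise by convolving kernels, and Lemma 3 below is a measure-theoretic version of their idea. Lepski and Serdyukova [14] treat mean regression with $p=2$ and $q=1$, weighting by the inverse design density. They also discovered the logarithmic price of an unknown direction; see [16] for several indices. Gaïffas and Lecué [8] avoid this price in integrated single-index regression. Our rules need no smoothness or estimate of the design density, and they allow tail probabilities at a given threshold to differ by powers of $n$ across the cube.

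Section 2 describes the model and Section 3 gives the estimators and results. All proofs are in the appendix.

## 2 The Tail Dimension Reduction model

Fix a regular version of $S(y|x):=\mathbb P(Y>y|X=x)$ and let $Q(\zeta|x):=\inf\{y;\,S(y|x)\le\zeta\}$. The law of $(X,Y)$ and the dimension $p$ may depend on $n$. We write $\alpha=\alpha_n\in(0,1)$ and $\beta=\beta_n$, and we assume that $d:=\alpha/\beta\ge2$. A number $\nu\in(0,1)$ and an integer $s\le p$ are fixed. The latter bounds the number of active coordinates; for fixed $p$, the choice $s=p$ imposes no sparsity. For $J\subset\{1,\dots,p\}$, put
$$E_R(J):=\{x\in\mathbb R^p;\ |x_j|\le R\text{ for all }j\in J\}.$$

**Condition on the covariate.** There is $f_0>0$ such that, for every $J$ with at most $2s$ elements and every Borel set $A\subset[-4,4]^J$,
$$\mathbb P(X_J\in A)\ge f_0\,\mathrm{Leb}(A).\tag{2}$$
For fixed $p$, an affine change of variables gives (2) around any point near which $X$ has a density bounded away from zero.

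**Condition on the TDR subspace.** Let $J_0$ be a set of $s$ indices and $1\le q\le s$. Let $B_0$ be a $p\times q$ matrix with orthonormal columns whose rows vanish outside $J_0$. Let $H_n$ be a symmetric $q\times q$ matrix with eigenvalues in $(0,1]$. Define
$$\Delta(x,t):=\sup_{\zeta\in[\nu\alpha,\alpha]}\left|\frac{S(Q(\zeta|x)|t)}{\zeta}-1\right|,$$
$$\eta_n:=\sup\left\{\Delta(x,t);\ x,t\in E_4(J_0),\ \|H_n^{-1}B_0^\top(x-t)\|_\infty\le1\right\}.$$

The size of $\eta_n$ replaces condition (12) of [9]. That condition bounds two relative errors: the error made by conditioning on $B_0^\top X$ instead of $X$, and the variation of the reduced survival function over a bandwidth. Suppose that both are at most a small $\varepsilon>0$, uniformly on $E_4(J_0)$ and on a range of levels slightly larger than $[\nu\alpha,\alpha]$. Then $Q(\zeta|x)$ lies between the reduced quantiles of orders $\zeta(1\pm3\varepsilon)$, and hence $\eta_n=O(\varepsilon)$.

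**Extended regular variation.** Let $L_\gamma(v):=\int_1^v u^{\gamma-1}du$ and $\tilde L_\gamma(v):=\int_1^v u^{\gamma-1}\ln u\,du$. Given an extreme value index $\gamma(x)\in\mathbb R$ and an auxiliary function $a(\cdot|x)>0$ (see [12]), put
$$\mathrm{ERV}(u|x):=\left|\frac{Q(u\alpha|x)-Q(\alpha|x)}{a(\alpha^{-1}|x)}-L_{\gamma(x)}(1/u)\right|,$$
$$e_n(x):=\sup_{u\in[\nu,1]}\mathrm{ERV}(u|x)+\frac{\mathrm{ERV}(1/d\,|x)}{\tilde L_{\gamma(x)}(d)}.$$
Both terms of $e_n(x)$ are also controlled in [9, Theorem 2]. As there, the error of an estimator $\tilde Q$ is normalized as
$$R(\tilde Q,x):=\frac{\tilde Q-Q(\beta|x)}{a(\alpha^{-1}|x)\tilde L_{\gamma(x)}(d)}.$$
Finally, let
$$\sigma_n:=(n|H_n|\alpha)^{-1/2},\qquad\tau_n:=\sigma_n[\ln(pn)]^{1/2},\qquad r_n:=\tau_n+\eta_n.$$
The letters $c$, $C$ and $n_0$ denote positive constants, which may change from line to line. Unless stated otherwise, they depend only on $s,\nu,f_0$ and on a bound $K$ for $|\gamma|$.

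## 3 Extreme quantile estimation: the case $B_0$ unknown

The data are split into three independent samples of size $n$, denoted $(X_i,Y_i)$, $(X_i',Y_i')$ and $(X_i'',Y_i'')$. The third is only needed in Section 3.4.

### 3.1 A family of estimators

Let $\mathcal G$ be the set of symmetric $p\times p$ matrices $G$, with integer entries in $[-n^3,n^3]$, that have the following property. For some set $J(G)$ of $s$ indices, $G$ vanishes outside $J(G)\times J(G)$ and
$$\|u\|_G^2:=u^\top Gu\ge\sum_{j\in J(G)}u_j^2\quad\text{for all }u.$$
Each $G$ defines windows $W_G(x):=\{t;\ \|t-x\|_G\le1\}$. Let $N_G(x)$ be the number of $X_i$ in $W_G(x)$, and put
$$m_G:=\min_{x\in E_3(J(G))}N_G(x),\qquad\widehat S_G(y|x):=\frac1{N_G(x)}\sum_{i:\,X_i\in W_G(x)}\mathbb I_{\{Y_i>y\}}.$$
Let $\widehat Q_G(\zeta|x):=\inf\{y;\,\widehat S_G(y|x)\le\zeta\}$. Both estimators are set to $0$ on empty windows.

We extrapolate by the method of Pickands [15], used with kernels in [6]. Let $\lambda:=\nu^{1/4}$ and $u_j:=\lambda^j$ for $j=1,2,3$. Given $Z_1<Z_2<Z_3$, the equations $Z_j=\hat\mu+\hat aL_{\hat\gamma}(1/u_j)$ have the unique solution
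$$\hat\gamma=\frac{\ln[(Z_3-Z_2)/(Z_2-Z_1)]}{\ln(1/\lambda)},\qquad\hat a=\frac{\lambda^{\hat\gamma}(Z_2-Z_1)}{L_{\hat\gamma}(1/\lambda)},\qquad\hat\mu=Z_1-\hat aL_{\hat\gamma}(1/\lambda).\tag{3}$$
The associated estimator of $Q(\beta|x)$ is
$$\check Q:=\hat\mu+\hat aL_{\hat\gamma}(d),\tag{4}$$
with $\check Q:=0$ if the $Z_j$ are not increasing. We write $\check Q_G(x)$ when $Z_j=\widehat Q_G(u_j\alpha|x)$.

### 3.2 Selection of the window and uniform rate

Survival functions are compared after truncation to the relevant levels. With $T(z):=\min(\max(z,\nu),1)$, define
$$F(y|x):=T(S(y|x)/\alpha),\qquad\widehat F_G(y|x):=T(\widehat S_G(y|x)/\alpha).$$
Let $\ell:=9s^2\ln(pn)$ and $\varepsilon_G:=3[\ell/(\alpha m_G)]^{1/2}$. For two matrices $G,G'$, a threshold $y$, a margin $\delta$ and a sign $\omega=\pm1$, consider the set
$$A=\left\{t\in E_3(J(G)\cup J(G'));\ \omega\,[\widehat F_G(y|t)-\widehat F_{G'}(y|t)]>\delta\right\}.\tag{5}$$
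We denote by $N'(A)$ the number of $X_i'$ in $A$.

**Definition 1.** *A matrix $G\in\mathcal G$ with $m_G\ge1$ is admissible if it passes the two following tests.*

*(T1) For all $y$ and all $x,t\in E_3(J(G))$ with $\|x-t\|_G\le1$, one has $|\widehat F_G(y|x)-\widehat F_G(y|t)|\le3\varepsilon_G$.*

*(T2) For all $G'\in\mathcal G$ with $m_{G'}\ge1$, all $y\in\{Y_1,\dots,Y_n\}$, all $\delta\in\{1/n,2/n,\dots,1\}$ with $\delta\ge\varepsilon_G$, and both signs $\omega$,*
$$\sum_{i:\,X_i'\in A}\left\{\omega\left[\alpha\widehat F_G(y|X_i')-\mathbb I_{\{Y_i'>y\}}\right]-\alpha\varepsilon_G\right\}\le\sqrt{2\alpha\ell N'(A)}+\ell.$$

Let $\widehat G$ be an admissible matrix with the largest $m_G$. Ties are broken in a fixed order, and $\widehat G$ is a fixed element of $\mathcal G$ if none is admissible. The rule uses only $\alpha$, $\nu$ and $s$.

**Proposition 1.** *Assume (2), $n\ge n_0$ and $r_n\le c$. With probability at least $1-1/n$, one has $\varepsilon_{\widehat G}\le Cr_n$ and*
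$$|\widehat F_{\widehat G}(y|x)-F(y|x)|\le Cr_n\quad\text{for all }y\in\mathbb R\text{ and }x\in E_1(J(\widehat G)\cup J_0).$$

Note that $E_1(J)$ contains $[-1,1]^p$ for every $J$. Our main result follows from this proposition.

**Theorem 1.** *Assume (2) and $n\ge n_0$. With probability at least $1-1/n$,*
$$|R(\check Q_{\widehat G}(x),x)|\le C\left[\left(\frac{\ln(pn)}{n|H_n|\alpha_n}\right)^{1/2}+\eta_n+e_n(x)\right]$$
*simultaneously for all $x\in E_1(J(\widehat G)\cup J_0)$ such that $|\gamma(x)|\le K$ and $(r_n+e_n(x))\ln d\le c$.*

**Remarks.**

- The estimator does not depend on $(q,B_0,H_n)$, so the bound holds for the best such triple. Suppose that $p$ is fixed, $n|H_n|\alpha_n$ is at least a power of $n$, and the biases are of order (1). We then obtain the rate of [9, Theorem 2] without $B_0$, and uniformly in $x$.
- In return, our regularity condition is uniform on a cube, whereas that of [9] is pointwise. Condition (2) replaces the Lipschitz condition on the density of $B_0^\top X$.
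- Two restrictions of [9] are relaxed. The rate is multiplied by $\ln d$ instead of $\ln^2d$ in the extrapolation condition. Moreover, $a(\alpha^{-1}|x)/Q(\alpha|x)-\max(\gamma(x),0)$ need not be negligible with respect to the rate.
- To illustrate the last point, let $p$ be fixed and $S(y|x)=\exp(-y/g(B_0^\top x))$, with $g$ Lipschitz and bounded away from $0$ and $\infty$. The condition of [9] forces a rate slower than $1/\ln n$. Here $e_n=0$. Taking $\alpha=n^{-1/2}$, $\beta=1/n$ and $H_n=n^{-1/(2q+4)}I_q$, Theorem 1 gives the rate $n^{-1/(2q+4)}\ln n$.

### 3.3 Rate at a random point

A second rule removes the logarithmic factor on average over $x$. Write $\widehat Q_{G,j}(t):=\widehat Q_G(u_j\alpha|t)$. For $G,G'\in\mathcal G$, $j\le3$ and $\omega=\pm1$, let
$$A=\left\{t\in E_1(J(G)\cup J(G'));\ \omega\,[\widehat Q_{G,j}(t)-\widehat Q_{G',j}(t)]>0\right\},\tag{6}$$
$$\hat\chi_j(G,A):=\frac1{n\alpha}\sum_{i:\,X_i'\in A}\left[\mathbb I_{\{Y_i'>\widehat Q_{G,j}(X_i')\}}-u_j\alpha\right].$$
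Let $\widetilde G$ minimize $\Lambda(G):=\max_{G',j,\omega}|\hat\chi_j(G,A)|$ over $\mathcal G$.

**Theorem 2.** *Assume (2), $r_n\to0$ and $|\gamma|\le K$ on $E_1(J_0)$. Suppose that $\bar r_n\ln d\to0$, where*
$$\bar r_n:=\sigma_n+\left(\frac{\ln(pn)}{n\alpha_n}\right)^{1/2}+\eta_n+\sup_{x\in E_1(J_0)}e_n(x).$$
*If $X^*$ is a copy of $X$ independent of the data, then*
$$R(\check Q_{\widetilde G}(X^*),X^*)\,\mathbb I_{\{X^*\in E_1(J(\widetilde G)\cup J_0)\}}=O_{\mathbb P}(\bar r_n).$$

The second term of $\bar r_n$ equals $\sigma_n[|H_n|\ln(pn)]^{1/2}$. It is therefore negligible as soon as $|H_n|\ln(pn)\to0$.

### 3.4 Asymptotic normality

Fix $x\in[-1,1]^p$ and an integer $m=m_n$, and put $k:=m\alpha$. Take the first $m$ observations of the third sample whose covariate falls in $W_{\widehat G}(x)$. Let $\check Q''(x)$ be given by (4), where $Z_j$ is the $(\lfloor u_jk\rfloor+1)$-th largest of their responses. It is set to $0$ if there are fewer than $m$ such observations.

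Let $\Gamma$ be the $3\times3$ matrix with rows $(1,L_\gamma(1/u_j),\tilde L_\gamma(1/u_j))$. With $\gamma_-:=\max(-\gamma,0)$, define
$$\Sigma_{ij}:=(u_iu_j)^{-\gamma-1}\min(u_i,u_j),\qquad w:=(\gamma_-^2,\gamma_-,1)^\top,\qquad V(\gamma):=w^\top\Gamma^{-1}\Sigma\,\Gamma^{-\top}w.$$

**Theorem 3.** *Assume (2) and that $\gamma(x)=\gamma$ does not depend on $n$. Suppose that $\alpha\to0$, $d\to\infty$, $\ln d/\sqrt k\to0$ and $\sqrt k\,(r_n+e_n(x))\to0$. Then*
$$\sqrt k\,R(\check Q''(x),x)\xrightarrow{\ d\ }\mathcal N(0,V(\gamma)).$$
*The limit is unchanged if the denominator of $R$ is replaced by $\hat a\tilde L_{\hat\gamma}(d)$.*

The proof shows that $m$ independent draws from the law of $Y$ given $X=x$ lead to the same limit. Since $V$ is continuous and positive, the theorem provides asymptotic confidence intervals.

### 3.5 The price of an unknown subspace

Fix $b\in(0,1]$ and $1\le q<s$. Let $\mathcal P_n$ be the set of laws with the following properties:

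- $X$ is uniform on $[-4,4]^p$;
- for some $B_0$ as in Section 2, $\Delta(x,t)\le\|B_0^\top(x-t)\|_\infty^b$ whenever the right-hand side is at most $1$;
- for all $x$ and all $u\in(0,1]$, $Q(u\alpha|x)=u^{-\gamma(x)}Q(\alpha|x)>0$, with $\gamma(x)\in[1,2]$.

We take $a(\alpha^{-1}|x)=\gamma(x)Q(\alpha|x)$, so that $e_n=0$. Put $\kappa_n:=[\ln(pn)/(n\alpha)]^{b/(2b+q)}$.

**Theorem 4.** *Suppose that $n\alpha\ge n^\epsilon$ for some $\epsilon>0$, that $\ln(pn)=n^{o(1)}$ and that $\kappa_n\ln d\to0$.*

*(i) For large $n$ and every law in $\mathcal P_n$, one has $\sup_{x\in[-1,1]^p}|R(\check Q_{\widehat G}(x),x)|\le C\kappa_n$ with probability at least $1-1/n$.*

*(ii) For some $c_0>0$, the infimum being taken over all estimators based on the $3n$ observations,*
$$\liminf_{n\to\infty}\ \inf_{\tilde Q}\ \sup_{P\in\mathcal P_n}P\left(|R(\tilde Q,0)|\ge c_0\kappa_n\right)\ge\tfrac12.$$

*(iii) If $B_0$ and $b$ are known, there is an estimator satisfying $R(\tilde Q,0)=O_{\mathbb P}((n\alpha)^{-b/(2b+q)})$ uniformly on $\mathcal P_n$.*

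## Conclusion

Under the conditions of Section 2, the gain from tail dimension reduction does not require knowing or identifying the subspace. The cost is a logarithmic factor at a fixed point and an additive term at a random point. These results are theoretical: the rules search exhaustively over $\mathcal G$, and no numerical study is reported. The level $\alpha_n$ remains a tuning parameter, and we make no claim about the direction estimator proposed in [9].

## Appendix – Proofs

### Preliminary results

We use the Bernstein and Chernoff bounds [3, Chapter 2] in the following form. If $Z$ is a sum of independent Bernoulli variables, $\mu\ge0$ and $z>0$, then
$$\begin{aligned}\mathbb P(Z>\mu+\sqrt{2\mu z}+z/3)&\le e^{-z}&&\text{if }\mathbb EZ\le\mu,\\ \mathbb P(Z<\mu-\sqrt{2\mu z})&\le e^{-z}&&\text{if }\mathbb EZ\ge\mu.\end{aligned}\tag{7}$$
For $n\ge3$, the cardinality of $\mathcal G$ satisfies
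$$\#\mathcal G\le p^s(2n^3+1)^{s^2}\le(pn)^{4s^2}.\tag{8}$$
Let $v_G$ be the $s$-dimensional volume of $\{u\in\mathbb R^{J(G)};\,\|u\|_G\le1\}$. Integrating $N_G$ over $[-3,3]^{J(G)}$ gives
$$6^sm_G\le nv_G.\tag{9}$$
We say that a number $Z$ is *$z$-accurate at $(u,x)$* if
$$Q((u+z)\alpha|x)\le Z\le Q((u-z)\alpha|x).$$
We put $z_0:=\min(1-u_1,u_3-\nu)$. Recall that $S(y|x)\le\zeta$ if and only if $y\ge Q(\zeta|x)$.

**Lemma 1.** *(i) If $\Delta(x,t)\le\eta$ and $\Delta(t,x)\le\eta$, then $|F(y|x)-F(y|t)|\le\eta$ for all $y$.*

*(ii) Let $S_1$ be a survival function with generalized inverse $Q_1$. If $\sup_y|T(S_1(y)/\alpha)-F(y|x)|\le z$ and $\nu+z<u<1-z$, then $Q_1(u\alpha)$ is $z$-accurate at $(u,x)$.*

**Proof** – (i) Let $\phi=F(y|x)$. If $\phi<1$, then $y\ge Q(\phi\alpha|x)$, so $S(y|t)\le\phi\alpha(1+\eta)$ and $F(y|t)\le\phi+\eta$. The last inequality is trivial if $\phi=1$. Exchanging $x$ and $t$ gives the result.

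(ii) If $y\ge Q((u-z)\alpha|x)$, then $F(y|x)\le u-z$. Hence $T(S_1(y)/\alpha)\le u<1$ and $S_1(y)\le u\alpha$. If $y<Q((u+z)\alpha|x)$, then $F(y|x)>u+z$. Hence $T(S_1(y)/\alpha)>u>\nu$ and $S_1(y)>u\alpha$. ∎

**Lemma 2.** *Consider $N$ independent real variables, their empirical survival function $\widehat S$ and $\bar S:=\mathbb E\widehat S$. If $\rho:=[\ell/(\alpha N)]^{1/2}\le1$, then with probability at least $1-2(n+1)e^{-\ell}$,*
$$\sup_y|T(\widehat S(y)/\alpha)-T(\bar S(y)/\alpha)|\le2\rho+1/n.$$

**Proof** – For $i=0,\dots,n$, let $\phi_i=\nu+i(1-\nu)/n$ and $y_i=\inf\{y;\,\bar S(y)\le\phi_i\alpha\}$. Then $\bar S(y_i)\le\phi_i\alpha\le\bar S(y_i-)$. By (7), with the stated probability and for all $i$,
$$\widehat S(y_i)\le\alpha(\phi_i+2\rho),\qquad\widehat S(y_i-)\ge\alpha(\phi_i-2\rho).$$
Fix $y$ and let $\phi=T(\bar S(y)/\alpha)$. If $\phi<1$, take the smallest $\phi_i\ge\phi$. Then $y\ge y_i$, so $\widehat S(y)/\alpha\le\phi+1/n+2\rho$. If $\phi>\nu$, take the largest $\phi_i<\phi$. Then $y<y_i$, so $\widehat S(y)/\alpha\ge\phi-1/n-2\rho$. These bounds survive truncation. After truncation, the upper bound is trivial for $\phi=1$ and the lower bound for $\phi=\nu$. ∎

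The next lemma is the key step. Two functions, each nearly invariant under its own set of translations, are close everywhere as soon as they are close outside a small set.

**Lemma 3.** *Let $I$ be a finite set and let $U_1,U_2\subset[-1,1]^I$ be Borel sets of volume at least $v>0$. Let $g_1,g_2$ be Borel functions on $[-3,3]^I$ such that $|g_i(t+u)-g_i(t)|\le\varepsilon$ whenever $u\in U_i$ and $t,t+u\in[-3,3]^I$. If $\mathrm{Leb}\{|g_1-g_2|>\delta\}<v/3$, then $|g_1-g_2|\le3\delta+4\varepsilon$ on $[-1,1]^I$.*

**Proof** – Put $D=g_1-g_2$ and fix $x\in[-1,1]^I$. Let $u,u'$ be independent and uniform on $U_1$ and $U_2$. Each of $x+u$, $x+u'$ and $x+u+u'$ lies in $[-3,3]^I$ and has a density bounded by $1/v$. So there is a realization for which $|D|\le\delta$ at all three points. It remains to write
$$\begin{aligned}D(x)={}&D(x+u)+D(x+u')-D(x+u+u')\\&+[g_1(x)-g_1(x+u)]+[g_1(x+u+u')-g_1(x+u')]\\&+[g_2(x+u')-g_2(x)]+[g_2(x+u)-g_2(x+u+u')].\qquad∎\end{aligned}$$

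We now construct a window adapted to $B_0$.

**Lemma 4.** *Assume (2), $n\ge n_0$ and $\tau_n\le r\le c$. There is a deterministic $G=G(r)\in\mathcal G$ with $J(G)=J_0$, and an event $\Omega$ of probability at least $1-2n^{-2}$ determined by the first sample, with the following properties.*

*(a) If $x,t\in E_4(J_0)$ and $\|x-t\|_G\le1$, then $\Delta(x,t)\le\eta_n$.*

*(b) On $\Omega$, one has $15r\le\varepsilon_G\le Cr$, and $|\widehat F_G-F|\le\frac56\varepsilon_G+\eta_n$ on $\mathbb R\times E_3(J_0)$.*

*(c) Let $r=\tau_n$, $x\in E_3(J_0)$, $j\le3$ and $z\in(0,z_0]$ with $z\ge2\eta_n$. The probability that $\Omega$ occurs and $\widehat Q_{G,j}(x)$ is not $z$-accurate at $(u_j,x)$ is at most $C\sigma_n^2/z^2$.*

**Proof** – (a) Define $\theta\in(0,1]$ by $\theta^q=(\tau_n/r)^2$, so that
$$\theta^q|H_n|=\ln(pn)/(n\alpha r^2)\ge1/n.$$
The eigenvalues of $\theta H_n$ therefore lie in $[1/n,1]$. Let $M=\theta^{-2}B_0H_n^{-2}B_0^\top$, and let $\Pi$ be the coordinate projection on $J_0$. Obtain $G$ by rounding the entries of $M+(s+1)\Pi$ to the nearest integers. The rounding error is supported on $J_0\times J_0$ and has operator norm at most $s/2$. Hence
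$$M+\Pi\preceq G\preceq M+(2s+1)\Pi.$$
The entries are at most $n^2+s+2\le n^3$ in absolute value, so $G\in\mathcal G$. If $\|u\|_G\le1$, then $\|H_n^{-1}B_0^\top u\|_2\le1$, which proves (a).

(b) Taking determinants on $\mathbb R^{J_0}$ gives
$$c\,\theta^q|H_n|\le v_G\le2^s\theta^q|H_n|.\tag{10}$$
By (9), $\rho:=\varepsilon_G/3$ satisfies $\rho^2\ge9s^23^sr^2$. Thus $\varepsilon_G\ge15r$.

Take a maximal subset of $[-3,3]^{J_0}$ whose points are more than $1/2$ apart for $\|\cdot\|_G$. The balls of radius $1/4$ around them are disjoint and lie in $[-4,4]^{J_0}$, so there are at most $32^s/v_G\le Cn$ points. Every window centered in $E_3(J_0)$ contains the ball of radius $1/2$ around one of these points. By (2), such a ball has probability at least $f_02^{-s}v_G$. By (7), all these balls contain at least $f_02^{-s-1}nv_G$ observations, except with probability
$$Cn\exp(-f_02^{-s}nv_G/8).$$
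By (10), this is at most $n^{-2}$ when $r$ is below a small enough constant. Outside this event, $m_G\ge cnv_G$, and so $\rho\le Cr\le1$.

Now condition on $X_1,\dots,X_n$. Euclidean balls of $\mathbb R^s$ have Vapnik–Chervonenkis dimension $s+1$. By Sauer's lemma [7, Chapter 4], the windows thus cut out at most $(n+1)^{s+1}$ subsets of the sample. Apply Lemma 2 to each subset cut out by a window centered in $E_3(J_0)$. The total failure probability is at most $2(n+1)^{s+2}e^{-\ell}\le n^{-2}$.

For the window $W_G(x)$, the function $\bar S$ is an average of functions $S(\cdot|X_i)$. By (a) and Lemma 1(i), each $S(y|X_i)/\alpha$ belongs to the interval $\{z;\,|T(z)-F(y|x)|\le\eta_n\}$. So does their average. Hence $|\widehat F_G-F|\le2\rho+1/n+\eta_n$, and (b) follows from $1/n\le\rho/2$.

(c) Condition on $X_1,\dots,X_n$ such that $\varepsilon_G\le C\tau_n$. Then $\alpha N_G(x)\ge c\sigma_n^{-2}$. Let $y_\pm=Q((u_j\pm z)\alpha|x)$. By (a), $\widehat S_G(y_\pm|x)/\alpha$ has mean within $\eta_n\le z/2$ of $u_j\pm z$, and variance at most $2/(\alpha N_G(x))$. By Chebyshev's inequality,
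$$\widehat S_G(y_-|x)\le u_j\alpha<\widehat S_G(y_+|x)$$
except with probability $C\sigma_n^2/z^2$. These inequalities imply $z$-accuracy. ∎

**Lemma 5.** *Suppose that $|\gamma(x)|\le K$, that $Z_j$ is $z$-accurate at $(u_j,x)$ for $j=1,2,3$, and that $(z+e_n(x))\ln d\le c$. Then the estimator (4) satisfies $|R(\check Q,x)|\le C(z+e_n(x))$.*

**Proof** – Write $\gamma=\gamma(x)$, $a=a(\alpha^{-1}|x)$ and $\xi=z+e_n(x)$. For $c$ small enough, $u_j\pm z\in[\nu,1]$, and hence
$$(Z_j-Q(\alpha|x))/a=L_\gamma(1/u_j)+O(\xi).$$
By (3), the map $\Phi(\vartheta):=(\vartheta_1+\vartheta_2L_{\vartheta_3}(1/u_j))_{j\le3}$ is a smooth diffeomorphism from $\mathbb R\times(0,\infty)\times\mathbb R$ onto the set of increasing triples. Its inverse is Lipschitz near the compact set $\Phi(\{0\}\times\{1\}\times[-K,K])$. Therefore
$$\hat\vartheta:=\left(\frac{\hat\mu-Q(\alpha|x)}a,\frac{\hat a}a,\hat\gamma\right)=(0,1,\gamma)+O(\xi).$$
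By the mean value theorem, for some $\gamma^*$ between $\gamma$ and $\hat\gamma$,
$$R(\check Q,x)=\frac{\hat\vartheta_1+(\hat\vartheta_2-1)L_\gamma(d)}{\tilde L_\gamma(d)}+\hat\vartheta_2(\hat\gamma-\gamma)\frac{\tilde L_{\gamma^*}(d)}{\tilde L_\gamma(d)}+O(e_n(x)).\tag{11}$$
We have $\tilde L_\gamma(d)\ge\tilde L_\gamma(2)\ge c$ and $L_\gamma(d)\le L_\gamma(2)+\tilde L_\gamma(d)/\ln2$. Moreover,
$$\left|\ln[\tilde L_{\gamma^*}(d)/\tilde L_\gamma(d)]\right|\le|\hat\gamma-\gamma|\ln d.\tag{12}$$
The right-hand side of (12) is bounded, so each term of (11) is $O(\xi)$. ∎

### Proofs of main results

**Proof of Proposition 1** – Let $G_0=G(r_n)$ be given by Lemma 4. We abbreviate $\widehat F_{G_0}$, $\varepsilon_{G_0}$ and $m_{G_0}$ to $\widehat F_0$, $\varepsilon_0$ and $m_0$. Condition on a first sample in $\Omega$. Since $\eta_n\le\varepsilon_0/15$,
$$|\widehat F_0-F|\le\varepsilon_0\le Cr_n\quad\text{on }\mathbb R\times E_3(J_0).\tag{13}$$

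*Step 1: $G_0$ is admissible.* Test (T1) follows from (13), Lemma 4(a) and Lemma 1(i). For (T2), consider a set (5) with $G=G_0$ and $\delta\ge\varepsilon_0$.

If $\omega=1$ and $t\in A$, then $F(y|t)\ge\widehat F_0(y|t)-\varepsilon_0>\nu$. The lower truncation is therefore inactive, and
$$S(y|t)\ge\alpha[\widehat F_0(y|t)-\varepsilon_0].$$
If $\omega=-1$ and $t\in A$, then $F(y|t)\le\widehat F_0(y|t)+\varepsilon_0<1$. The upper truncation is inactive, and
$$S(y|t)\le\alpha[\widehat F_0(y|t)+\varepsilon_0].$$
In both cases, condition also on the $X_i'$ and apply (7) to the number of exceedances of $y$ in $A$, with
$$\mu=\alpha\sum_{i:\,X_i'\in A}[\widehat F_0(y|X_i')-\omega\varepsilon_0]\in[0,\alpha N'(A)].$$
The inequality in (T2) fails with probability at most $e^{-\ell}$. There are at most $2n^2\#\mathcal G$ inequalities. By (8), $G_0$ is admissible except with probability $n^{-2}$.

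Let $P_X$ be the law of $X$. In the same way, (7) gives
$$nP_X(A)\le2N'(A)+2\ell\tag{14}$$
for all sets (5) with $G'=G_0$ and $y,\delta$ in the grids of (T2), except with probability $n^{-2}$. The total exceptional probability is at most $4n^{-2}\le1/n$. Outside this event, $\widehat G$ is admissible and $m_{\widehat G}\ge m_0$, so $\varepsilon_{\widehat G}\le\varepsilon_0$.

*Step 2: $\widehat F_{\widehat G}$ and $\widehat F_0$ disagree on a small set.* Let $\delta$ be the smallest multiple of $1/n$ that is at least $8\varepsilon_0/\sqrt{f_0}$. Since $f_0\le1$ and $r_n$ is small, we have $4\varepsilon_0\le\delta\le Cr_n\le1$. Fix $y\in\{Y_1,\dots,Y_n\}$ and a sign $\omega$.

The set $A$ associated with $(\widehat G,G_0,\omega)$ is also the set associated with $(G_0,\widehat G,-\omega)$. When the two inequalities (T2) are added, the responses cancel, and we get
$$\alpha N'(A)\,\delta/2\le2\sqrt{2\alpha\ell N'(A)}+2\ell.$$
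So $z=\alpha\delta^2N'(A)/\ell$ satisfies $z/2\le2\sqrt{2z}+2$, which forces $z\le40$. By (14),
$$P_X(A)\le82\ell/(n\alpha\delta^2).$$
Both estimators depend only on the coordinates in $I=J(\widehat G)\cup J_0$. Summing over the two signs and using (2),
$$\mathrm{Leb}\left\{t\in[-3,3]^I;\ |\widehat F_{\widehat G}-\widehat F_0|(y|t)>\delta\right\}\le\frac{164\,\ell}{f_0n\alpha\delta^2}\le\frac{164}{576}\cdot\frac{m_0}n<\frac{m_0}{3n}.$$

*Step 3: they are close everywhere.* For $G\in\{\widehat G,G_0\}$, the set $\{u\in[-1,1]^I;\,\|u\|_G\le1\}$ has volume at least $v_G$, and $v_G\ge m_0/n$ by (9). By (T1), Lemma 3 applies to these two sets with $\varepsilon=3\varepsilon_0$. It yields
$$|\widehat F_{\widehat G}-\widehat F_0|(y|x)\le3\delta+12\varepsilon_0\quad\text{for }x\in E_1(I).$$
Both estimators are right-continuous step functions of $y$, with jumps only at the $Y_i$, and they equal $1$ below $\min_iY_i$. The bound thus holds for all $y$. Together with (13), it proves the proposition. ∎

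**Proof of Theorem 1** – If no point satisfies the conditions, there is nothing to prove. Otherwise $r_n\le c/\ln2$ and Proposition 1 applies. On its event, Lemma 1(ii) shows that $\widehat Q_{\widehat G}(u_j\alpha|x)$ is $Cr_n$-accurate at $(u_j,x)$, for all $j$ and all $x\in E_1(J(\widehat G)\cup J_0)$. Lemma 5 concludes the proof. ∎

**Proof of Theorem 2** – Let $G_1=G(\tau_n)$ be given by Lemma 4. Put
$$\phi_{G,j}(t):=S(\widehat Q_{G,j}(t)|t)/\alpha-u_j,\qquad\mathcal D:=\max_{j\le3}\int_{E_1(J_0)}|\phi_{G_1,j}|\,dP_X.$$
For $t\in E_1(J_0)$ and $z\le z_0$, $z$-accuracy of $\widehat Q_{G_1,j}(t)$ implies $|\phi_{G_1,j}(t)|\le z+\eta_n$, because $\Delta(t,t)\le\eta_n$. On $\Omega$, such accuracy holds with $z=Cr_n<z_0$, by Lemmas 4(b) and 1(ii). Integrating the bound of Lemma 4(c) gives
$$\mathbb E[|\phi_{G_1,j}(t)|\,\mathbb I_\Omega]\le3\eta_n+\int_0^{z_0}\min(1,C\sigma_n^2/z^2)\,dz\le C(\sigma_n+\eta_n).$$
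By Fubini's theorem and Markov's inequality, $\mathcal D=O_{\mathbb P}(\sigma_n+\eta_n)$.

Now condition on the first sample. Let $\psi:=[\ell/(n\alpha)]^{1/2}$, which tends to $0$. For a set (6), put $\chi_j(G,A):=\int_A\phi_{G,j}\,dP_X$. The number of exceedances in $\hat\chi_j(G,A)$ is binomial, with mean at most $n\alpha(1+|\chi_j(G,A)|)$. Apply (7) to this number and to $N'(A)$. Except with probability $24(\#\mathcal G)^2e^{-\ell}$, which tends to $0$, we get for all $(G,G',j,\omega)$
$$|\hat\chi_j-\chi_j|\le\psi\sqrt{2(1+|\chi_j|)}+\sqrt2\,\psi+2\psi^2\le|\chi_j|/2+6\psi.$$
Since $|\chi_j(G_1,A)|\le\mathcal D$, it follows that $\Lambda(\widetilde G)\le\Lambda(G_1)\le3\mathcal D/2+6\psi$. Hence
$$|\chi_j(\widetilde G,A)|\le3\mathcal D+24\psi.$$

Take $G=\widetilde G$ and $G'=G_1$ in (6). On each of the two sets obtained, $\phi_{\widetilde G,j}-\phi_{G_1,j}$ has constant sign, because $S(\cdot|t)$ is monotone. The integral of its absolute value over each set is therefore at most $4\mathcal D+24\psi$. The difference vanishes on the rest of $E_1(J(\widetilde G)\cup J_0)$. Thus
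$$\int_{E_1(J(\widetilde G)\cup J_0)}|\phi_{\widetilde G,j}|\,dP_X\le9\mathcal D+48\psi=O_{\mathbb P}(\bar r_n).$$
By Markov's inequality conditionally on the data,
$$|\phi_{\widetilde G,j}(X^*)|\,\mathbb I_{\{X^*\in E_1(J(\widetilde G)\cup J_0)\}}=O_{\mathbb P}(\bar r_n).$$
Finally, for $z\le z_0$, the inequality $|\phi_{G,j}(t)|<z$ implies that $\widehat Q_{G,j}(t)$ is $z$-accurate at $(u_j,t)$. Lemma 5 gives the result. ∎

**Proof of Theorem 3** – The assumptions imply $k\to\infty$ and $r_n\to0$. Let $\bar S_G(y):=\mathbb P(Y>y|X\in W_G(x))$. Given which $X_i$ fall in $W_G(x)$, their responses are independent with survival function $\bar S_G$. Apply Lemma 2 to every $G$ with $N_G(x)\ge\ell/\alpha$, and use (8) and Proposition 1. With probability tending to one,
$$\sup_y|T(\bar S_{\widehat G}(y)/\alpha)-F(y|x)|\le Cr_n.\tag{15}$$
Moreover, by (2), (9) and Proposition 1,
$$nP_X(W_{\widehat G}(x))\ge f_0m_{\widehat G}\ge c/(\alpha r_n^2),$$
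while $m=o(1/(\alpha r_n^2))$. So the third sample has at least $m$ points in the window with probability tending to one. We may therefore extend it to an infinite sequence.

Given the first two samples, the $m$ responses are distributed as $\bar Q(V_1),\dots,\bar Q(V_m)$. Here $\bar Q$ is the generalized inverse of $\bar S_{\widehat G}$, and the $V_i$ are independent and uniform on $(0,1)$. Thus $Z_j=\bar Q(\alpha\hat u_j)$, where $\alpha\hat u_j$ is the $(\lfloor u_jk\rfloor+1)$-th smallest $V_i$.

Represent uniform order statistics as ratios of sums of exponential variables. Since $k/m\to0$, the central limit theorem shows that $\sqrt k(\hat u_j-u_j)_{j\le3}$ is asymptotically centered Gaussian with covariance $(\min(u_i,u_j))_{i,j}$. By (15) and Lemma 1(ii), with probability tending to one,
$$\frac{Z_j-Q(\alpha|x)}{a(\alpha^{-1}|x)}=L_\gamma(1/\hat u_j)+O(r_n+e_n(x)).$$
The remainder is $o(k^{-1/2})$. The derivative of $u\mapsto L_\gamma(1/u)$ is $-u^{-\gamma-1}$, and $\Gamma$ is the Jacobian of $\Phi$ at $(0,1,\gamma)$. The delta method gives
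$$\sqrt k\,(\hat\vartheta-(0,1,\gamma))\xrightarrow{\ d\ }\mathcal N(0,\Gamma^{-1}\Sigma\,\Gamma^{-\top}).$$
As $d\to\infty$, the vector $(1,L_\gamma(d))/\tilde L_\gamma(d)$ tends to $(\gamma_-^2,\gamma_-)$. The right-hand side of (12) is $o_{\mathbb P}(1)$. The limit now follows from (11).

The last assertion follows from $\hat\vartheta_2\to1$ in probability and from (12), which also holds with $\gamma^*=\hat\gamma$. ∎

**Proof of Theorem 4** – Condition (2) holds with $f_0=8^{-2s}$. For $H_n=hI_q$ with $h\le1$, we have $\eta_n\le h^b$.

(i) Take $h=\kappa_n^{1/b}$. Then $\tau_n=\kappa_n$ and Theorem 1 applies.

(iii) Take $h=(n\alpha)^{-1/(2b+q)}$. Then $\sigma_n=h^b$ and $\tau_n\to0$. The matrix $G(\tau_n)$ can be computed from $B_0$ and $h$. Lemmas 4(c) and 5 give the result for $\check Q_{G(\tau_n)}(0)$.

(ii) As in [14], we compare one law with a mixture over directions. Let $h=\kappa_n^{1/b}$, so that $n\alpha h^{2b+q}=\ln(pn)$. By assumption, $h$ is at most a negative power of $n$ for large $n$, and $\sqrt h\ln(pn)\to0$.

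*The directions.* Form $\lfloor p/s\rfloor$ disjoint blocks of $s$ coordinates. In each block, let $\mathbf e_1,\dots,\mathbf e_{q+1}$ be the first basis vectors, and consider the matrices
$$B=\left[\mathbf e_1,\dots,\mathbf e_{q-1},\ \cos(j\sqrt h)\,\mathbf e_q+\sin(j\sqrt h)\,\mathbf e_{q+1}\right],\qquad1\le j\le h^{-1/2}.$$
Their total number $M$ satisfies $\ln M\ge c'\ln(pn)$ for some $c'>0$ and large $n$. Let
$$\pi(B,B'):=\mathbb P(\|B^\top X\|_\infty\le h,\ \|B'^\top X\|_\infty\le h).$$
Then $\pi(B,B)\le h^q$. For $B\ne B'$, we have $\pi(B,B')\le h^{q+1/2}$. For different blocks, this follows from independence. Within a block, the two planar strips meet in a parallelogram of area $4h^2/|\sin((j-j')\sqrt h)|\le8h^{3/2}$.

*The laws.* For $c_1\in(0,1/4]$, let
$$g_B(t):=c_1h^b\,(1-\|B^\top t\|_\infty/h)_+.$$
Under $P_B$, given $X=t$, the response is uniform on $[0,1]$ with probability $1-\alpha$, and
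$$S(y|t)=\alpha y^{-(1-g_B(t))}\quad\text{for }y\ge1.$$
Define $P_0$ in the same way with $g_B=0$. The index is $\gamma=1/(1-g_B)\in[1,4/3]$, and
$$\Delta(x,t)=\sup_{u\in[\nu,1]}\left|u^{(1-g_B(t))/(1-g_B(x))-1}-1\right|\le C|g_B(x)-g_B(t)|\le Cc_1\|B^\top(x-t)\|_\infty^b.$$
All these laws thus belong to $\mathcal P_n$ when $c_1$ is small.

*The mixture is close to $P_0$.* The likelihood ratio $f_B=dP_B/dP_0$ equals $1$ for $y\le1$ and $(1-g_B)y^{g_B}$ for $y>1$. Direct integration gives
$$\mathbb E_0[f_Bf_{B'}]=1+\alpha\,\mathbb E\left[\frac{g_Bg_{B'}}{1-g_B-g_{B'}}(X)\right]\le1+2\alpha c_1^2h^{2b}\pi(B,B').$$
Let $\bar P$ be the uniform mixture of the laws $P_B^{\otimes3n}$. The second moment of $d\bar P/dP_0^{\otimes3n}$ under $P_0^{\otimes3n}$ is at most
$$M^{-1}\exp\left(6c_1^2\ln(pn)\right)+\exp\left(6c_1^2\sqrt h\ln(pn)\right).$$
This tends to $1$ if $6c_1^2<c'$. The total variation distance between $\bar P$ and $P_0^{\otimes3n}$ then tends to $0$.

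*The quantiles are separated.* Under $P_0$, we have $Q(\beta|0)=d$. Under every $P_B$, we have $Q(\beta|0)=d^{\gamma_1}$ with $\gamma_1=1/(1-c_1\kappa_n)$. The difference is at least $c_1\kappa_nd\ln d$. In both cases, for large $n$, the denominator of $R$ is
$$\gamma\tilde L_\gamma(d)\le d^\gamma\ln d\le2d\ln d,$$
because $\kappa_n\ln d\to0$. So no value of $\tilde Q$ satisfies $|R(\tilde Q,0)|<c_1\kappa_n/4$ for both targets. The probabilities of failure under $P_0^{\otimes3n}$ and $\bar P$ therefore sum to at least $1-o(1)$, uniformly in $\tilde Q$. This proves (ii) with $c_0=c_1/4$. ∎
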